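# A Coarser Resolution Can Make the GBSE Learning Automaton Polynomially Slower

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to speed up a discretized Learning Automaton (LA) is to lower its resolution parameter $n$. We ask whether this always works for the Generalized Bayesian Stochastic Estimator (GBSE) automaton, which perturbs its estimates with strength $\gamma$ and stops when one action has probability one. The answer is no. Let $n$ and $\gamma$ grow at a fixed ratio. For every ratio and every number $r\ge3$ of actions, we find an open set of environments, with small and nearly equal gaps, in which the probabilities of the inferior actions enter a long phase of decay proportional to $(\gamma/t)^3$. There, with probability tending to one, GBSE needs at least $\gamma^{7/6-o(1)}$ iterations, and at least $\gamma^{2-4/(r+1)-o(1)}$ if $r\ge5$. Multiplying $n$ by a large enough constant reduces this to $O(\gamma)$. We also prove an $O(n\gamma)$ bound in probability for every environment with a unique best action and reward probabilities in $(0,1)$. The worst-case exponent, over all such environments and all $r$, is therefore exactly two.

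*Keywords:* Learning Automata, stochastic estimator, generalized pursuit, convergence time, resolution parameter

## 1. Introduction

A Learning Automaton looks for the best of several actions by sampling from a probability vector and revising that vector after each response [2]. Schemes are compared by the number of iterations they need to concentrate the vector on one action.

Discretized pursuit [3] moves the vector toward the action with the highest reward estimate, in steps of order $1/n$. Generalized pursuit [4] favours every action estimated above the selected one. The scheme $SE_{RI}$ [5] perturbs each estimate by a random amount of order $\gamma/Z$, where $Z$ counts the selections of the action. Jiang et al. [1] combined the last two ideas with Laplace smoothing to obtain GBSE. In the bandit literature, randomized indices appear in Bather [10], and greedy rules with large pseudo-counts were recently analysed in [11].

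Much of the theory of these automata concerns $\epsilon$-optimality; see [6]. The closest work on speed is the finite-time analysis of pursuit by Rajaraman and Sastry [7] and by Zhang et al. [8]. Both treat unperturbed estimates, and we know of no corresponding analysis of $SE_{RI}$ or GBSE. Simulations of discretized pursuit show a running time roughly proportional to $n$ [9]. In the same spirit, Jiang et al. obtain their fastest results by lowering $n$ while holding $\gamma$ fixed. All their experiments have $n\le\gamma$, although their convergence theorem takes $n$ large and $\gamma$ small.

In this paper we ask whether lowering $n$ always makes GBSE faster. We fix the environment and let $n$ and $\gamma$ grow in proportion. Our contributions are the following.

- For every $r\ge3$ and every ratio $n/\gamma$, we prove an inverse cube law for environments whose gaps are sufficiently small and sufficiently close to equal. In them, reaching a fixed threshold $1-\epsilon$ close to one takes order $\gamma\epsilon^{-1/3}$ iterations, and reaching probability one takes at least $\gamma^{7/6-o(1)}$ (Theorem 1).
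- For $r\ge5$ we raise the last bound to $\gamma^{2-4/(r+1)-o(1)}$ (Theorem 2).
- For a unique best action and reward probabilities in $(0,1)$, we show that the time is $O(n\gamma)$ in probability. It is $O(n)$ once $n/\gamma$ exceeds an explicit constant depending on the environment (Theorem 3).

The slowdown has a simple cause. When the best action is rewarded, the mean gain of its rivals is a locally concave function of their chance of outranking it. Noise in the estimate of the best action therefore works in that action's favour. Each further selection removes some of this noise and hands a little probability back to the rivals.

Section 2 defines the scheme, and Section 3 studies its mean dynamics. Section 4 proves the three theorems. Section 5 relates them to the experiments of [1], and Section 6 concludes.

## 2. Learning Automata and the GBSE Scheme

### 2.1. The Stochastic Environment

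There are $r\ge3$ actions. Each selection of action $i$ is rewarded independently with probability $d_i\in(0,1)$, and action 1 is the unique best. Put $\theta_j=d_1-d_j$ and $\theta=\min_{j\ge2}\theta_j$. We call $d$ a *slippage environment* if $d_2=\dots=d_r$.

Let $N_i(t)$ and $W_i(t)$ count the selections and rewards of action $i$ in the first $t$ iterations. The Bayesian estimator of [1] is
$$\hat d_i=(W_i+1)/Z_i,\qquad Z_i=N_i+2 .$$

### 2.2. The GBSE Scheme

The parameters are an integer $n\ge1$ and a real $\gamma\ge1$. Put $\Delta=1/(rn)$ and $\rho=n/\gamma$. The vector $p(0)$ is uniform, and an iteration runs as follows.

**Step 1.** Select $i$ according to $p$, observe the response and update the counts. After a penalty the iteration ends.

**Step 2.** Draw independent $\xi_j$, uniform on $(-1,1)$, and set $u_j=\hat d_j+\gamma\xi_j/Z_j$ for every $j$.

**Step 3.** Let $K=\#\{j:u_j>u_i\}$, and define
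$$V_j=\frac1K\ \text{ if }u_j>u_i,\qquad V_j=-\frac1{r-K}\ \text{ if }u_j<u_i,\qquad V_i=\mathbf 1_{\{K=0\}}-\frac1{r-K}.$$
These numbers sum to zero.

**Step 4.** Set $p_j'=\max\{p_j+\Delta V_j,0\}$ for $j\ne i$, and give the remaining probability to $i$.

Step 4 is the update of [4], which is how we read the slightly misprinted Step 8 of [1]. If $p_i<\Delta$, the remainder can be negative, a case that [1] does not address. We then shrink the $K$ gains by a common factor until the remainder is zero. In every case,
$$|p_j'-p_j|\le\Delta,\qquad 0\le p_j'\le\max\{p_j+\Delta V_j,0\}\qquad\text{for all }j. \tag{1}$$
We call $\Delta V$ the *nominal increment*, and take it to be zero after a penalty. It equals the actual increment when all $p_j\ge\Delta$.

**Definition 1.** Let $\tau_\epsilon$ be the first $t$ with $\max_jp_j(t)\ge1-\epsilon$. The *convergence time* is $\tau=\tau_0$.

The procedure of [1] stops at $\tau$, and its experiments use $\tau_{0.001}$. In the proofs we let the iterations continue after $\tau$. The letter $C$ denotes positive constants that do not depend on $n$, $\gamma$ or $t$.

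## 3. Mean Dynamics

Let $A_{ji}(z,e)=E\,V_j$ when $i$ is selected and $u_k=e_k+\xi_k/z_k$ for all $k$. The value $z_1=\infty$ is allowed. With $s=t/\gamma$, $z=Z/\gamma$ and $D=\operatorname{diag}(d)$, the standard mean equation of slow learning [12] is
$$\dot z=p,\qquad r\rho\,\dot p=A(z,d)Dp,\qquad z(0)=0,\quad p_i(0)=1/r. \tag{2}$$

**Lemma 1.** *The total variation distance between the laws of the ranking of $u$ under $(z,e)$ and $(z',e')$ is at most*
$$r^2\,\max_{j\ge2}z_j\cdot\max_k\big(|e_k-e_k'|+|1/z_k-1/z_k'|\big).$$
*The entries of $A$ differ by at most twice this amount.*

*Proof.* Use the same $\xi$ for both, and call the last maximum $\delta$. The rankings agree unless $|u_j-u_k|\le2\delta$ for some pair. Each pair contains an index $j\ge2$, and $u_j$ has density at most $z_j/2$. Finally, $|V_j|\le1$. ∎

### 3.1. Slippage Environments

For $K$ binomial with parameters $r-1$ and $q$, define
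$$\phi(q)=E\frac1{r-K}-\Pr\{K=0\}=\frac1r\sum_{k=0}^{r-1}q^k-(1-q)^{r-1},$$
$$\psi(q)=E\,h(K),\qquad h(k)=\sum_{l=k+1}^{r-1}\frac1l-\sum_{l=r-k+1}^{r}\frac1l .$$

Consider a slippage environment with $z_1=a/\theta$ and $z_2=\dots=z_r=b/\theta$. Put $c=1-b$ and $m=b/a$. Given $\xi_1$, the inferior actions outrank action 1 independently. Each does so with probability $Q$, the truncation of $(c-m\xi_1)/2$ to $[0,1]$. If $k$ of them do, then $h(k)$ is the sum of $V_1$ over the $r-1$ possible inferior selections. Hence
$$G:=-A_{11}=E\phi(Q),\qquad H:=(r-1)A_{12}=E\psi(Q).$$
These functions are bounded, and continuously differentiable for $a,b>0$. They extend continuously to the closed quadrant minus the origin.

**Lemma 2.**

*(a) The function $\phi$ has a unique zero $q_r$ in $[0,1]$. It satisfies $0<q_r<1/2$ and $\phi''(q_r)<0<\phi'(q_r)$.*

*(b) $H\ge1/(2r)$ and $G\ge1/(2r)-Cb$, where $C$ depends only on $r$.*

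*(c) $G<c^2H$ if $0<m=c<1$. Also, $G\le c^2H$ if $m\ge c\ge1/\sqrt2$.*

*(d) If $0<m\le c<1$ and $G=0$, then $\partial G/\partial a>0$.*

*Proof.* (a) We have $\phi'>0$ and $\phi(0)<0<\phi(1/2)$. Let $\omega^2=(r-1)(r-2)$. On $(0,1)$, comparison of coefficients shows that $f_1=\frac1r\sum_{k<r}q^k$ satisfies $f_1''<\omega^2f_1$. The function $f_2=(1-q)^{r-1}$ satisfies $f_2''\ge\omega^2f_2$. Therefore
$$\phi''<\omega^2\phi\quad\text{on }(0,1), \tag{3}$$
and in particular $\phi''(q_r)<0$.

(b) The function $h$ decreases, so $\psi$ decreases. Moreover,
$$h(k)+h(r-1-k)=\frac1{r-k}+\frac1{k+1}-\frac2r\ge\frac1r. \tag{4}$$
Thus $\psi(q)+\psi(1-q)\ge1/r$. The values of $Q$ at $\xi_1$ and $-\xi_1$ have sum at most one, which gives the bound on $H$. Similarly,
$$\phi(q)+\phi(1-q)=E\Big[\frac1{r-K}+\frac1{K+1}-\mathbf 1_{\{K=0\}}-\mathbf 1_{\{K=r-1\}}\Big]\ge\frac1r .$$
Replacing $c$ by 1 makes $Q$ symmetric about $1/2$ and moves it by at most $b/2$. This gives the bound on $G$.

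(c) The function $\chi=c^2\psi-\phi$ decreases. At $m=c$ we have $m(c^2H-G)=\int_0^c\chi$. By (4), $r\int_0^1\psi=\sum_{k=2}^r1/k$. Since $\int_0^c\psi\ge c\int_0^1\psi$,
$$r\int_0^c\chi\ \ge\ c^3\sum_{k=2}^r\frac1k-\sum_{k=1}^r\frac{c^k}k+1-(1-c)^r\ \ge\ (1-c)\Big(1-\frac{c^2}2-(1-c)^{r-1}\Big).$$
This is positive for $0<c<1$. For $m\ge c\ge1/\sqrt2$ and $c$ fixed,
$$\frac{\partial}{\partial m}\big[m(c^2H-G)\big]\ge\frac{\chi(0)+\chi(1)}2=\frac{c^2(r-1)-1}{2r}\ge0 .$$

(d) Let $f(v)=\int_{c/2-v}^{c/2+v}\phi$, so that $G=f(m/2)/m$. By (3), $f''<\omega^2f$ on $(0,c/2]$. Hence $f'\sinh\omega v-\omega f\cosh\omega v$ decreases strictly from zero. So $f(m/2)=0$ forces $f'(m/2)<0$. Since $m$ decreases in $a$, the claim follows. ∎

**Lemma 3.** *There is $\kappa_r>0$, depending only on $r$, with the following property. Suppose that $\rho>0$ and that $d$ is a slippage environment with*
$$(1+\rho)\,\theta\le\kappa_r\,d_2. \tag{5}$$
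*Then (2) has a solution on $[0,\infty)$ with all $p_i(s)>0$. For $j\ge2$, it satisfies $p_j\to0$ and $z_j\to(1-2q_r)/\theta$ as $s\to\infty$.*

*Proof.* For paths $p,p'$ whose coordinates are at least $1/(2r)$, Lemma 1 gives $|A(z,d)-A(z',d)|\le C\sup|p-p'|$. Picard iteration therefore yields a unique solution near $s=0$, and it is symmetric in the inferior actions. Put $\pi=1-p_1$ and multiply time by $\theta$. Then (2) becomes
$$\dot a=1-\pi,\qquad \dot b=\frac{\pi}{r-1},\qquad \kappa\dot\pi=\lambda G\dot a-H\dot b, \tag{6}$$
where $\kappa=r\rho\theta/d_2$ and $\lambda=d_1/d_2$. It suffices to take any sequence $(\kappa,\lambda)\to(0,1)$ and prove the conclusion along a subsequence.

While $G\ge0$ we have $-C\pi\le\kappa\dot\pi\le C(1-\pi)$. So the solution continues, with $0<\pi<1$, up to and including the first zero $S$ of $G$. Put $S=\infty$ if there is no zero. By Lemma 2(b), $S$ is bounded below along the sequence.

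*The limiting path.* Pass to a subsequence on which $S\to S_\infty\in(0,\infty]$ and the 1-Lipschitz paths $(a,b)$, frozen after $S$, converge locally uniformly. Their derivatives converge weakly, while $G$ and $H$ converge boundedly. Integrating (6) shows that the limit satisfies $G\dot a=H\dot b$ and $G\ge0$ before $S_\infty$. Since $\dot a+(r-1)\dot b=1$,
$$\dot a=\frac{H}{H+(r-1)G}\ge\frac1C,\qquad \frac{db}{da}=\frac GH .$$

The quantity $b/(1-b)-a$ starts at zero, has the sign of $m-c$, and has derivative $G/(c^2H)-1$ with respect to $a$. By the second part of Lemma 2(c), it stays nonpositive while $c\ge1/\sqrt2$. By the first part, it cannot become positive later. Hence $0<m\le c<1$ at all positive times.

At a zero of $G$ we would have $\dot b=0$, and then $\dot G>0$ by Lemma 2(d). This contradicts $G\ge0$ at earlier times. So $G$ never vanishes on the limiting path, and $S_\infty=\infty$. Now $a\to\infty$ while $b$ increases and is bounded. Thus $G\to\phi(c(\infty)/2)$, and this limit must be zero. Hence $c/2\to q_r$.

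*The approximating paths.* Choose $\delta$ so that $\phi$ is concave on $[q_r-2\delta,q_r+2\delta]\subset(0,1/2)$. In the region $|c/2-q_r|<\delta$, $a>1/\delta$, we have
$$G\le\phi(c/2),\qquad \partial G/\partial a\ge0,\qquad |\partial G/\partial b|\le C,$$
the first two by concavity. Fix $s_1$ so that the limiting path lies in this region during $[s_1-1,s_1]$. Late terms of the subsequence do too. They remain in it until $S$, because $a$ increases, $c$ decreases, and $0\le G\le\phi(c/2)$ keeps $c/2\ge q_r$. For these terms,
$$\dot G\ge-C\pi,\qquad \kappa\dot\pi\le2G-\pi/(2r^2).$$

On $[s_1-1,s_1]$ the functions $G$ are uniformly Lipschitz and bounded away from zero. Integrating the second inequality and letting $\kappa\to0$ gives $\limsup\pi(s_1)/G(s_1)\le4r^2$. So $\pi<8r^2G$ at $s_1$ for late terms. This inequality persists, since at equality
$$\frac{d}{ds}(\pi-8r^2G)\le-\frac{\pi}{4r^2\kappa}+C\pi<0 .$$
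As $\pi>0$, it follows that $S=\infty$.

Finally, $b$ is bounded, so the Lipschitz function $\pi$ is integrable and tends to zero. Then (6) gives $\kappa\dot\pi\to\lambda\phi(c(\infty)/2)$, which forces $c(\infty)=2q_r$. ∎

### 3.2. The Drift near the Limit

For a general environment, define vectors indexed by $j\ge2$ by
$$z_j^*=\frac{1-2q_r}{\theta_j},\qquad w=(z_j-z_j^*),\qquad x=(p_j).$$
Let $\Theta=\operatorname{diag}(\theta_j)$. Let $B=-(d_kA_{jk})_{j,k\ge2}$, evaluated at $w=0$, $z_1=\infty$ and $e=d$.

**Lemma 4.** *For $e=d$ and $(w,1/z_1)$ near zero, the probability that a given set of actions is exactly the set ranked above action 1 is a polynomial in $(w,z_1^{-2})$. Moreover,*
$$d_1(A_{j1})_{j\ge2}=-Jw-\beta z_1^{-2}+O(|w|^2+z_1^{-4}), \tag{7}$$
*where $\Theta J$ is symmetric positive definite. The quantities $J$, $\beta$, $B$ and $\Lambda:=2J^{-1}\beta$ are continuous in $d$. In a slippage environment, $J$ and $B$ are commuting symmetric positive definite matrices, and*
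$$\Lambda_j=\frac{(1-2q_r)^2\,|\phi''(q_r)|}{6\,\phi'(q_r)\,\theta^3}>0. \tag{8}$$

*Proof.* Given $\xi_1$, the events $u_j>u_1$ are independent, with probabilities
$$Q_j=q_r-\frac{\theta_jw_j}2-\frac{\xi_1z_j}{2z_1}\in(0,1).$$
The odd moments of $\xi_1$ vanish, which proves the first claim. We also have $A_{j1}=E\,\Gamma_j(Q)$, where
$$\Gamma_j(Q)=E\Big[\frac{Q_j}{1+K_j}-\frac{1-Q_j}{r-K_j}\Big]$$
and $K_j$ is a sum of independent Bernoulli variables with means $Q_k$, $k\ne1,j$.

The Jacobian $M$ of $\Gamma$ at $q_r\mathbf 1$ has equal diagonal entries and equal, negative off-diagonal entries. Since $\Gamma_j(q\mathbf 1)=\phi(q)/(r-1)$, its row sums are $\phi'(q_r)/(r-1)>0$. So $M$ is positive definite, and (7) holds with $J=d_1M\Theta/2$. Continuity of $B$ follows from Lemma 1.

In a slippage environment, $E\xi_1^2=1/3$ gives $\beta_j=d_1|\phi''(q_r)|(z_j^*)^2/(24(r-1))$, and (8) follows. Both $J$ and $B$ are combinations of $I$ and $\mathbf 1\mathbf 1^T$. The columns of $A$ sum to zero, so the eigenvalues of $B$ are $d_2A_{12}$ and $d_2(A_{32}-A_{22})$. The first is positive by Lemma 2(b). For the second, with action 2 selected,
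$$A_{32}-A_{22}=E\Big[\mathbf 1_{\{u_3>u_2\}}\Big(\frac1K+\frac1{r-K}\Big)\Big]-\Pr\{K=0\}.$$
The number $k$ of inferior actions above action 2 is uniform on $\{0,\dots,r-2\}$, and $K\in\{k,k+1\}$. Given $k$ and $K$, action 3 is among them with probability $k/(r-2)$. The expectation is therefore at least
$$\frac1{(r-1)(r-2)}\sum_{k=1}^{r-2}\Big(\frac k{k+1}+\frac1{r-k}\Big)=\frac1{r-1}.$$
On the other hand, $\Pr\{K=0\}<1/(r-1)$, because action 1 ranks first with positive probability. ∎

## 4. Convergence Time of GBSE

Write $\ell=\log\gamma$, $\zeta=\ell/\sqrt\gamma$ and $s=t/\gamma$. Call an event *negligible* if its probability is $o(\gamma^{-k})$ for every $k$. By the Hoeffding and Azuma inequalities, outside a negligible event we have, for all $i$ and all $t\le\gamma^2$,
$$|\hat d_i(t)-d_i|\le\frac{\ell}{\sqrt{Z_i(t)}},\qquad \Big|N_i(t)-\sum_{k<t}p_i(k)\Big|\le\ell\sqrt t. \tag{9}$$

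### 4.1. The Inverse Cube Law

**Theorem 1.** *Let $r\ge3$, and let a slippage environment $d^0$ and a ratio $\rho^0>0$ satisfy (5). Put $t_*=\lfloor\gamma^{7/6}/\log\gamma\rfloor$. Then $(d^0,\rho^0)$ has a neighbourhood $\mathcal O$ on which all $\Lambda_j>0$ and the following hold with probability tending to one as $\gamma\to\infty$, uniformly for $(d,n/\gamma)\in\mathcal O$.*

*(a) For $j\ge2$ and $\gamma\le t\le t_*$,*
$$\big|p_j(t)-\Lambda_j(\gamma/t)^3\big|\le C\big((\gamma/t)^4+\zeta\big),\qquad \big|Z_j(t)/\gamma-z_j^*\big|\le C(\gamma/t)^2 .$$

*(b) $\tau>t_*$.*

*(c) For each fixed, sufficiently small $\epsilon>0$, we have $\big|\tau_\epsilon/\gamma-(\sum_j\Lambda_j/\epsilon)^{1/3}\big|\le C$, with $C$ independent of $\epsilon$.*

*Proof.* *Bounded times.* Let $(\bar z,\bar p)$ solve (2) for $(d^0,\rho^0)$, and fix $S<\infty$. By Lemma 3, all $\bar p_i\ge2\alpha$ on $[0,S]$ for some $\alpha>0$. Put
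$$e(t)=\max_{k\le t}|p(k)-\bar p(k/\gamma)|,\qquad \delta_0=|d-d^0|+|\rho-\rho^0|.$$

While $e(t)\le\alpha$ and $t\le S\gamma$, the increments are nominal. If also $t\ge\sqrt\gamma$, then (9) shows that every $z_i$ is comparable to $s$, and that $|z_i-\bar z_i|\le Cs(e(t)+\ell/\sqrt t)$. By Lemma 1, the conditional mean increment of $p$ then differs from the increment of $\bar p$ by at most $C\gamma^{-1}(e(t)+\delta_0+\ell/\sqrt t)$. This bound absorbs the update of the counts in Step 1.

The first $\sqrt\gamma$ iterations contribute $O(\gamma^{-1/2})$. The martingale part is $O(\zeta)$ outside a negligible event. Gronwall's inequality gives
$$|p(t)-\bar p(s)|+|z(t)-\bar z(s)|\le C_S(\delta_0+\zeta)\qquad(t\le S\gamma), \tag{10}$$
provided $\delta_0+\zeta$ is small enough for the right side to be below $\alpha$.

*An approximate solution.* Let $X=(w,x)$. Eliminating $p_1$ and $z_1=s-\sum_{j\ge2}z_j$, write (2) as $\dot X=F(s,X)$, and put
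$$L=\begin{pmatrix}0&I\\-J/(r\rho)&-B/(r\rho)\end{pmatrix}.$$
At $(d^0,\rho^0)$, Lemma 4 splits $\dot X=LX$ into scalar second-order equations with positive coefficients. So all eigenvalues of $L$ have negative real part. Hence there are $\nu>0$ and a Euclidean norm such that $\|I+L/\gamma\|\le1-2\nu/\gamma$ for nearby parameters and large $\gamma$.

By Lemmas 1 and 4, $F(s,X)-LX$ is $O(\delta)$-Lipschitz in $X$ on $\{\|X\|\le\delta,\ s\ge1/\delta\}$. Fix $\delta$ so that this Lipschitz constant is at most $\nu$, and so that $p_1>1/2$ and all $z_i\ge1/C$ on this set.

Define $X^\circ=(w^\circ,\dot w^\circ)$ by
$$w^\circ(s)=-\tfrac12\Lambda s^{-2}+\Lambda's^{-3},\qquad J\Lambda'=-B\Lambda-2\beta\sum_jz_j^* .$$
Along this path, $z_1^{-2}=s^{-2}+2s^{-3}\sum_jz_j^*+O(s^{-4})$, and $(d_kA_{jk})_{j,k\ge2}=-B+O(1/s)$. By (7), the terms of orders $s^{-2}$ and $s^{-3}$ in the equation for $x$ cancel. Thus $\dot X^\circ-F(s,X^\circ)=O(s^{-4})$.

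*Long times.* Start at $t_1=\lceil s_1\gamma\rceil$, where $s_1\ge1/\delta$. While $\|X\|\le\delta$ and $\min_jx_j\ge\Delta$, Lemma 1 and (9) give
$$X(t+1)=X(t)+\gamma^{-1}\big[F(s,X(t))+O(\zeta)+\mu_{t+1}\big],$$
where the $\mu_t$ are bounded martingale differences.

Define $Y(t_1)=0$ and $Y(t+1)=(I+L/\gamma)Y(t)+\mu_{t+1}/\gamma$. The squared norms of the coefficients of the $\mu_k$ in $Y(t)$ sum to $O(1/\gamma)$. By Azuma's inequality, $\|Y(t)\|\le\zeta$ for all $t\le\gamma^2$ outside a negligible event. Then $U=X-X^\circ-Y$ satisfies
$$\|U(t+1)\|\le(1-\nu/\gamma)\|U(t)\|+C\gamma^{-1}(s^{-4}+\zeta).$$
Therefore
$$\|X(t)-X^\circ(s)\|\le e^{-\nu(t-t_1)/\gamma}\|U(t_1)\|+C(s^{-4}+\zeta), \tag{11}$$
with $C$ independent of $s_1$.

By Lemma 3 and (10), we can take $s_1$ large, and then $\mathcal O$ small, so that (11) keeps $\|X\|\le\delta/2$. With $s_1$ now fixed, (11) gives $|x_j-\Lambda_js^{-3}|\le C'(s^{-4}+\zeta)$ uniformly on $\mathcal O$.

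It remains to keep $x_j$ above $\Delta$. Choose $s_2\ge s_1$ such that $C'/s_2\le\Lambda_j/2$ on $\mathcal O$. Shrink $\mathcal O$ so that (10) bounds all $p_i$ away from zero up to time $s_2\gamma$. For $s_2\gamma\le t\le t_*$ we have $s^{-3}\ge\ell^2\zeta$, so $x_j\ge\Lambda_js^{-3}/4>\Delta$ for large $\gamma$. By induction, (11) holds through $t_*$. This proves (a) and (b).

For (c), no coordinate is near one before time $s_2\gamma$. Afterwards $1-p_1=s^{-3}\sum_j\Lambda_j+O(s^{-4})+o(1)$, and solving for $s$ gives the claim. ∎

### 4.2. A Nearly Quadratic Lower Bound

Beyond $t_*$, random fluctuations can bring individual probabilities to zero. Stopping, however, requires all $r-1$ inferior probabilities to vanish at once. We show that this is rare, using two published results.

**(Z)** (Zaitsev [14].) Let $S_k$ be the partial sums of i.i.d. bounded centred random vectors, and let $k_0\ge2$. They can be coupled with a centred Gaussian random walk $S_k'$ of the same covariance so that $\Pr\{\max_{k\le k_0}|S_k-S_k'|>C\log k_0+y\}\le Ce^{-y/C}$ for $y\ge0$. Here $C$ depends only on the law of a summand.

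**(S)** (Slepian [15].) Let $g,g'$ be centred Gaussian vectors with equal variances and $Eg_ig_j\le Eg_i'g_j'$ for all $i,j$. Then $\Pr\{g_i\le y_i\ \forall i\}\le\Pr\{g_i'\le y_i\ \forall i\}$ for all real $y_i$.

An *ideal iteration* selects action 1 and rewards it with probability $d_1$. After a reward, it ranks each other action above action 1 independently with probability $q_r$. Let $v=(V_j)_{j\ge2}$ in such an iteration, with $v=0$ after a penalty.

**Lemma 5.** *Let $S_k$ be the partial sums of independent copies of $v$. Put $\eta=\ell^3\gamma^{-2/(r+1)}$ and $k_0=\lceil\eta^{-2}\rceil$. For each fixed $C_1>0$ and large $\gamma$,*
$$\Pr\{S_{k,j}\le C_1\eta k+2\ell^2\ \text{ for all }j\ge2,\ k\le k_0\}\le C(\eta\ell^2)^{r-1}.$$

*Proof.* Since $\phi(q_r)=0$, symmetry gives $Ev=0$. We next show that distinct coordinates have nonpositive covariance. After a reward, put
$$R=\sum_{j\ne k}v_jv_k+\frac{r-2}r\sum_jv_j .$$
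Direct calculation gives $R=0$ if $K=0$, and $R=-\frac1K+\frac{2K}{r(r-K)^2}$ otherwise. With $q=q_r$,
$$E\frac K{(r-K)^2}\le E\frac K{r-K}=\frac q{1-q}\Pr\{K\le r-2\}.$$
Also, $\phi(q)=0$ implies $(1-q)^{r-1}\ge1/r$, so $\Pr\{K=1\}\ge\frac{r-1}r\cdot\frac q{1-q}$. Hence $ER\le\frac{3-r}r\cdot\frac q{1-q}\le0$. By symmetry, $Ev_jv_k\le0$ for $j\ne k$.

By (Z), we may replace $S_k$ by a Gaussian walk, at the cost of raising the barrier by $\ell^2$ and adding a negligible term. By (S), making its coordinates independent can only increase the probability. Embed each coordinate in a Brownian motion. Raising the barrier by a further $\ell^2$ covers the times between integers, outside a negligible event.

Let $\Phi$ be the normal distribution function. For $y,g>0$, a standard Brownian motion stays below the line $y+gt$ on $[0,k_0]$ with probability
$$\Phi\Big(\frac{gk_0+y}{\sqrt{k_0}}\Big)-e^{-2gy}\,\Phi\Big(\frac{gk_0-y}{\sqrt{k_0}}\Big)\le\frac y{\sqrt{k_0}}+2gy .$$
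Here $y=O(\ell^2)$ and $g=O(\eta)$, so each of the $r-1$ coordinates contributes a factor $O(\eta\ell^2)$. ∎

The next proof uses the backward sums of Loynes [13]. The question of whether a reflected process reaches a corner has a classical Brownian analogue [16].

**Theorem 2.** *In the setting of Theorem 1, let $r\ge5$. After shrinking $\mathcal O$ if necessary,*
$$\Pr\big\{\tau>\gamma^{2-4/(r+1)}(\log\gamma)^{-5r}\big\}\to1\qquad(\gamma\to\infty),$$
*uniformly for $(d,n/\gamma)\in\mathcal O$.*

*Proof.* Let $T$ be the integer part of the stated bound. Take $\eta$ and $k_0$ from Lemma 5, and put $t_0=\lfloor t_*/2\rfloor$. Since $r\ge5$, we have $(\gamma/t_0)^2=O(\eta/\ell)$. By Theorem 1, we may condition on a history with $|X(t_0)|\le C\eta/\ell$.

Let $\sigma$ be the first $t\ge t_0$ at which $|X(t)|>\eta$, or the first inequality of (9) fails, or $t=T$. For $t_0\le t<\sigma$, each of $\zeta$, $z_1^{-2}$, $\eta/z_1$ and $\eta^2$ is $O(\eta/\ell)$. By Lemmas 1 and 4, the mean nominal increment of $x$ is then
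$$\Delta\big(-Jw-Bx+O(\eta/\ell)\big).$$

*The process stays near its limit.* Shrink $\mathcal O$ so that $x^T\Theta Bx\ge0$ for all $x$, as Lemma 4 permits. Consider the positive definite form
$$\mathcal E=\tfrac12r\rho\,x^T\Theta x+\tfrac12w^T\Theta Jw .$$
By (1), $x_j(t+1)^2\le(x_j+\Delta V_j)^2$. Also, $w_j$ increases by $1/\gamma$ with probability $x_j$ and is otherwise unchanged. Since $r\rho\Delta=1/\gamma$, the two terms $x^T\Theta Jw$ in the drift cancel. Before $\sigma$, the conditional mean increment of $\mathcal E$ is therefore at most
$$\frac{C\eta}{\ell}\sum_j\frac{x_j}{\gamma}+\frac C{\gamma^2}.$$
Now
$$E\sum_{t_0\le t<\sigma}\frac{x_j(t)}\gamma=E[w_j(\sigma)-w_j(t_0)]\le3\eta,\qquad \frac T{\gamma^2}\le\frac{\eta^2}\ell .$$
Hence $E\,\mathcal E(\sigma)\le C\eta^2/\ell$. By Markov's inequality and (9), with probability tending to one we have $\sigma=T$ and $|X|\le\eta$ throughout $[t_0,T]$. On this event, stopping in that interval requires $x=0$.

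*The process avoids $x=0$.* Before $\sigma$, action 1 is selected with probability $1-O(\eta)$. Consider the selected action, the response and, after a reward, the set of actions ranked above the selected one. By Lemmas 1 and 4, their conditional joint law is within $C\eta$ of the ideal law in total variation.

Couple the two laws maximally at each iteration before $\sigma$, and continue the ideal iterations independently afterwards. This produces i.i.d. copies $v_t$ of $v$. Call an iteration *exceptional* if the coupling fails. In a window of length $k$, the number $N$ of exceptional iterations satisfies $Ee^N\le e^{C\eta k}$. So, outside a negligible event, $N\le C\eta k+\ell^2$ for every window in $(t_0,\sigma]$.

At an ordinary iteration, $x_j(t)\ge x_j(t-1)+\Delta v_{t,j}$. By (1), an exceptional iteration violates this by at most $2\Delta$. If $x(t)=0$ for some $t\in(t_*,\sigma]$, then summing backward and using $x\ge0$ gives
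$$\sum_{l=t-k+1}^tv_{l,j}\le C_1\eta k+2\ell^2\qquad(j\ge2,\ k\le k_0).$$
Here we used $k_0\le t_*-t_0$. By Lemma 5 and a union bound, the probability that these inequalities hold for some $t\le T$ is at most
$$CT(\eta\ell^2)^{r-1}\le C\ell^{-5}\to0 .$$
Theorem 1(b) covers the times $t\le t_*$. ∎

### 4.3. Upper Bounds

**Theorem 3.** *For every $d\in(0,1)^r$ with a unique best action, there is a constant $C$ such that the following hold for all $n,\gamma\ge1$.*

*(a) $\Pr\{\tau>kn\gamma\}\le C/k+Ce^{-\gamma/C}$ for every $k>0$.*

*(b) If $n\ge48r\gamma/\theta$, then with probability at least $1-Ce^{-n/C}$, GBSE stops at the best action within $Cn$ iterations.*

*Proof.* (a) Let $\sigma$ be the first time at which $|W_j+1-d_jZ_j|>\frac\theta4(\gamma+Z_j)-1$ for some $j$. Hoeffding's inequality, summed over the values of $N_j$, gives $\Pr\{\sigma<\infty\}\le Ce^{-\gamma/C}$. In any iteration starting before $\sigma$, the updated estimates satisfy
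$$|\hat d_j-d_j|\le\tfrac\theta4(1+\gamma/Z_j). \tag{12}$$

Call $j$ *young* if $Z_j<6\gamma/\theta$, and *old* otherwise. By (12), old actions satisfy $|u_j-d_j|<\theta/2$. Let $\Pi(t)$ be the total probability of the young actions. Each action is selected at most $6\gamma/\theta$ times while young, so
$$E\sum_t\Pi(t)\le6r\gamma/\theta .$$

We first bound the decreases of $p_1$ before $\sigma$. If action 1 is young, the decrease is at most $p_1(t)\le\Pi(t)$. If it is old, only young actions can outrank it, and a decrease can arise in two ways. Either a young action is selected, which has probability $\Pi(t)$, or action 1 is selected and passes probability to young actions, in an amount at most $\Pi(t+1)$. The expected sum of all decreases is thus at most $12r\gamma/\theta$.

Call an iteration *favourable* if a most probable action is selected and rewarded, $\xi_1>1/4$, and $\xi_j<-1/4$ for all $j\ge2$. This has conditional probability at least $c_0=(3/8)^r\min_jd_j/r$. By (12), action 1 then ranks first. No gain is shrunk, since the selected action has probability at least $1/r\ge\Delta$. So $p_1$ either increases by at least $\Delta/r$ or reaches one.

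The increases of $p_1$ exceed its decreases by at most one in total. Therefore
$$\frac\Delta r\big(c_0\,E\min\{\tau,\sigma\}-1\big)\le1+\frac{12r\gamma}\theta .$$
This gives $E\min\{\tau,\sigma\}\le Cn\gamma$, and (a) follows from Markov's inequality.

(b) By (1), each of the first $\lceil n/2\rceil$ selections gives every action probability at least $1/(2r)$, and all probabilities remain positive. So, with probability at least $1-Ce^{-n/C}$, all $N_j\ge n/(8r)\ge6\gamma/\theta$ by then, and all later estimates are within $\theta/4$ of their means.

On this event, action 1 ranks first in every later iteration, and $p_1$ never decreases. Each favourable iteration raises $p_1$ by at least $\Delta/r$ or ends the run, so $r^2n$ of them suffice. A Chernoff bound completes the proof. ∎

**Corollary 1.** *Fix $\rho>0$, and let $n=\lceil\rho\gamma\rceil$ with $\gamma\to\infty$.*

*(a) For every $r\ge3$, there is a nonempty open set of environments in which $\tau\ge\gamma^{7/6-o(1)}$ with probability tending to one. In each of them, multiplying $n$ by a sufficiently large constant gives $\tau=O(\gamma)$ with probability tending to one.*

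*(b) The least exponent $e$ such that $\tau=O(\gamma^e)$ in probability, for every $r\ge3$ and every environment of Section 2.1, is $e=2$.*

*Proof.* For any $r$ and $\rho$, condition (5) holds when the gap is small enough. Part (a) follows from Theorems 1 and 3(b). Part (b) follows from Theorem 3(a), and from Theorem 2 with $r$ arbitrarily large. ∎

**Remark.** The extra time does not buy a matching gain in accuracy. Suppose that in each of the first $rn$ iterations action 2 is selected and rewarded, $\xi_2>0$, and all other $\xi_j<0$. Then GBSE stops at action 2. So its error probability $P_{\rm err}$ is at least $(d_2/(r2^r))^{rn}$, and $\log(1/P_{\rm err})=O(n)$. In the setting of Theorems 1 and 2, the time is thus superlinear in $\log(1/P_{\rm err})$. In that of Theorem 3(b), it is linear.

## 5. Relation to the Reported Experiments

We report no new simulations. Both the slow regime (5) and the fast regime of Theorem 3(b) involve the combination $n\theta/\gamma$. Table 1 computes it for the parameters used in [1].

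Table 1: Values of $n\theta/\gamma$ for GBSE in the benchmark environments of [1].

| | $E_1$ | $E_2$ | $E_3$ | $E_4$ | $E_5$ |
|---|---|---|---|---|---|
| Smallest gap $\theta$ | 0.15 | 0.10 | 0.05 | 0.20 | 0.08 |
| Table 2 of [1] | 0.043 | 0.056 | 0.050 | 0.080 | 0.060 |
| Table 3 of [1] | 0.021 | 0.033 | 0.018 | 0.040 | 0.030 |

In Table 2 of [1], the tuned resolution ranges from 2 to 17, while this combination varies by less than a factor of two.

Our lower bounds make no prediction for those runs, whose gaps are far from equal and in which $\gamma\le17$. There, lowering $n$ did reduce the number of iterations. Corollary 1 shows that this observation does not extend to a general rule. Theorem 1(c) also shows that the stopping threshold can matter in a comparison of schemes. In the environments it covers, dividing a small $\epsilon$ by eight roughly doubles the time of GBSE when $\gamma$ is large.

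## 6. Conclusions

A coarser resolution does not always make GBSE faster. With at least three actions and sufficiently small, nearly equal gaps, the inferior actions lose their probability according to an inverse cube law, and the convergence time is polynomially longer than at a finer resolution. At any fixed ratio $n/\gamma$, the worst-case exponent over all environments and numbers of actions is two.

Three questions remain open. We have not determined the exact exponent for a fixed $r$. The constant $\kappa_r$ comes from a compactness argument and is not explicit. Finally, we do not know which environments with widely differing gaps show the slowdown.
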